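# A Short Convergence Proof for Differentially Private Stochastic ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** PS-ADMM, due to Ding, Errapotu, Zhang, Gong, Pan and Han, trains a model over several private datasets by running noisy variance-reduced gradient steps inside the alternating direction method of multipliers (ADMM). Its convergence theorem was derived from seven lemmas and a variational inequality. We give a self-contained proof that consists of one descent estimate and one squared identity. It treats the same algorithm over the whole original parameter range and halves the noise term of each data provider. It also avoids a step of the original argument that applies Jensen's inequality with a negative weight. The printed bound omits a factor counting the providers, and a cross term that vanishes for zero initial multipliers. We restore both and show by examples that the bound is false without them. The utility bound follows by substitution.

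**Keywords:** Differential privacy · Stochastic ADMM · Variance reduction · Convergence analysis

## 1 Introduction

When several institutions train a common model, they often cannot pool their records. ADMM [2] lets each of them work on a local subproblem while a server reconciles the results. The local work can be made cheap with stochastic variance reduced gradient (SVRG) steps [8], and the messages can be protected by adding noise. One then needs to know how much accuracy these two modifications cost.

Ding et al. [4] address this question for their algorithm PS-ADMM. Their main result, Theorem 3 of [4], bounds the expected error after $K$ rounds by an $O(1/K)$ term plus a term proportional to the noise variance. Its closest predecessor is the noiseless, centralized result of Zhao, Li and Zhou [12, Theorem 2]. Zheng and Kwok [13], Huang and Gong [7], and Cyffers et al. [3] analyze other variance-reduced or private ADMM schemes, whose updates differ from those of PS-ADMM. We know of no proof of the theorem besides the one in [4].

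That proof has two stages. The first (Lemmas 1–4 and 7) bounds the gradient of the augmented Lagrangian by its decrease and derives a recursion involving two consecutive inner iterates. It then merges the two iterates by Jensen's inequality. The weights are nonnegative in [12], but in [4] one of them is always negative, so this step is not justified. The second stage (Lemmas 5 and 6 and Appendix A.3) follows He and Yuan [6]. It introduces auxiliary multipliers, assembles a variational inequality, and tests it at a multiplier that depends on the outcome of the run. Recent analyses of stochastic ADMM still use such a test multiplier [9].

Our starting point is that the extrapolated iterate is itself a stochastic gradient step, with a longer step size. The quantity we need can therefore be bounded at that point directly. This leads to the following contributions.

- We replace the first stage by one application of the descent inequality. No estimate of the gradient norm is needed, and no consecutive iterates are merged.
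- We replace the second stage by squaring the multiplier update. No auxiliary multipliers, test multiplier or variational inequality appear.
- We identify two omissions in the printed bound and prove that both must be repaired.

The second step adapts known ideas. Our potential is a variant of the Lyapunov function in [2, Appendix A], and the vector we square is the Douglas–Rachford variable of ADMM [5]. Centering the multiplier at zero and reading the constraint violation from its final value comes from drift-plus-penalty analysis, as in Yu and Neely [11]. Apart from its noise constant, our Lemma 1 has the statement of Lemma 7 of [4]; its proof is new.

Sections 2 and 3 fix the problem and the algorithm. Section 4 states the results, Sect. 5 gives the examples, and Sect. 6 concludes. The complete proofs are in the Appendix.

## 2 Problem Statement and Preliminaries

### 2.1 Problem Statement

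There are $N$ data providers and one server. Provider $i$ holds $M$ samples with losses $l_{im}:\mathbb R^p\to\mathbb R$, and $f_i=\frac1M\sum_{m=1}^M l_{im}$. With $u=(x_1;\dots;x_N;z)$, the task is

$$\min_u\ P(u)=\sum_{i=1}^N f_i(x_i)+g(z)\qquad\text{s.t.}\quad x_i=z,\quad i=1,\dots,N. \tag{1}$$

Each $l_{im}$ is convex with a $v_f$-Lipschitz gradient, and each $f_i$ is $\mu_f$-strongly convex, so that $0<\mu_f\le v_f$. The regularizer $g$ is closed, proper and convex. We write $u^*=(x^*;\dots;x^*)$ for the solution. Given a penalty $\rho>0$, the constants $v_L$ and $\mu_L$ satisfy

$$v_L\ge v_f+\rho,\qquad \mu_L\le\mu_f+\rho,$$

as in [4, Appendix A.1].

The formulation in [4] also mentions a convex set $\mathcal C$, onto which the algorithm never projects. Our proof works for any comparison point $x^*$ with $g(x^*)<\infty$, so it covers a minimizer over $\mathcal C$ as well.

### 2.2 Preliminaries

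We use two textbook inequalities. If $\nabla F$ is $\beta$-Lipschitz, the descent inequality states that

$$F(w+y)\le F(w)+\langle\nabla F(w),y\rangle+\tfrac\beta2\|y\|^2. \tag{2}$$

If $F$ is differentiable and $\mu$-strongly convex, then

$$F(w)-F(0)\le\langle\nabla F(w),w\rangle-\tfrac\mu2\|w\|^2. \tag{3}$$

## 3 Distributed Stochastic ADMM with Gradient Perturbation

Algorithm 1 is PS-ADMM [4, Algorithm 2]. We write $w^s$ and $d^s$ for the vectors called $v_i^s$ and $g_i^s$ there. We read the inner loop as the analysis in [4] does: it starts at $s=0$, and its average is normalized by $S$.

---

**Algorithm 1.** PS-ADMM

**Input:** initial points $x_i^0,z^0,\lambda_i^0$, step size $\eta$, and weights $\xi=\frac{4\eta}{1-2\eta v_L}$, $\zeta=2\eta-\xi$.

For $k=0,\dots,K-1$:

1. Provider $i$ sets $w^0=x_i^k$. For $s=0,\dots,S-1$, it draws a uniform index $m$ and a vector $\theta\sim\mathcal N(0,\sigma^2I_p)$, all draws being independent, and computes
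$$\begin{aligned}
d^s&=\nabla l_{im}(w^s)-\nabla l_{im}(w^0)+\nabla f_i(w^0)+\lambda_i^k+\rho(w^s-z^k)+\theta,\\
w^{s+1}&=w^s-\eta d^s,\qquad \hat w^{s+1}=\frac{\zeta w^s+\xi w^{s+1}}{2\eta}.
\end{aligned}$$
It sends $x_i^{k+1}=\frac1S\sum_{s=0}^{S-1}\hat w^{s+1}$ to the server.

2. The server computes
$$\begin{aligned}
z^{k+1}&=\arg\min_z\ g(z)+\sum_{i=1}^N\Big(-\langle\lambda_i^k,z\rangle+\tfrac\rho2\|x_i^{k+1}-z\|^2\Big),\\
\lambda_i^{k+1}&=\lambda_i^k+\rho(x_i^{k+1}-z^{k+1}).
\end{aligned}$$

---

For $(\epsilon,\delta)$-differential privacy with $G$-Lipschitz losses, [4, Theorem 2] prescribes

$$\sigma^2=c\,\frac{G^2KS\ln(1/\delta)}{M^2\epsilon^2}, \tag{4}$$

where $c$ is a constant. We neither use nor reprove the privacy claim. Our convergence proof allows every $\sigma\ge0$ and does not assume Lipschitz losses. The latter point matters because a strongly convex function cannot be Lipschitz on all of $\mathbb R^p$.

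Since $\xi>4\eta$, the weight $\zeta$ is negative. However, $\zeta+\xi=2\eta$ gives

$$\hat w^{s+1}=w^s-h\,d^s,\qquad h:=\frac\xi2=\frac{2\eta}{1-2\eta v_L}. \tag{5}$$

This is the only form of $\hat w^{s+1}$ that we use.

## 4 Convergence Analysis

Let $u^k=(x_1^k;\dots;x_N^k;z^k)$ and $\hat u=(\hat x_1;\dots;\hat x_N;\hat z)=\frac1K\sum_{k=1}^Ku^k$. Following [4,10], we fix $\tau_i>0$ and measure the error by

$$\mathrm{Err}=\mathbb E\Big[P(\hat u)-P(u^*)+\sum_{i=1}^N\tau_i\|\hat x_i-\hat z\|\Big].$$

The initialization enters through

$$A=\frac1N\sum_{i=1}^N\Big\{\frac{\mu_f}4\|x_i^0-x^*\|^2+\frac\rho2\|z^0-x^*\|^2+\frac{(\|\lambda_i^0\|+\tau_i)^2}{2\rho}\Big\}.$$

**Theorem 1 (Convergence).** *Suppose that*

$$0<\eta\le\frac{4\mu_L-4\rho-3\mu_f}{8v_L^2+2\mu_fv_L},\qquad 1-\frac{\rho\xi}2-\frac{\mu_f\xi}4+\frac{4\eta^2v_L^2S}{1-2\eta v_L}\le\frac{S\eta\mu_f}2. \tag{6}$$

*Then, for all $K\ge1$ and $\sigma\ge0$,*

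$$\mathrm{Err}\le\frac{NA}K+\frac{\eta}{1-2\eta v_L}\,Np\sigma^2. \tag{7}$$

*Proof.* Given in Appendix A.2.

Conditions (6) are those of [4, Theorem 3]. The remaining condition there, $\eta\le1/(2v_L)$, follows from them. The bound (7) differs from the printed inequality (10) of [4] in two places.

- **The noise term.** Lemma 7 of [4] charges each provider $hp\sigma^2$, for a total of $Nhp\sigma^2$. Our noise term is half of this total. The printed inequality drops the factor $N$ and the factor $cG^2$ of (4), although $N$ and $G^2$ reappear in the proof of the utility bound [4, Appendix A.4].
- **The multiplier term.** The printed inequality has $\|\lambda_i^0\|^2+\tau_i^2$ in place of $(\|\lambda_i^0\|+\tau_i)^2$. The two agree when $\lambda_i^0=0$.

Section 5 shows that neither the factor $N$ nor the cross term can be removed. Balancing the two terms of (7) gives the utility bound.

**Theorem 2 (Utility Bound).** *Assume (4) and (6), and let $K_0=\frac{M\epsilon}G\sqrt{\frac{\mu_f}{v_fp\ln(1/\delta)}}$. If $K_0\le K\le2K_0$, then*

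$$\mathrm{Err}\le\Big(A+\frac{c\,hS\mu_f}{v_f}\Big)\frac{NG}{M\epsilon}\sqrt{\frac{p\ln(1/\delta)\,v_f}{\mu_f}}. \tag{8}$$

*Moreover, the choice $\mu_L=\mu_f+\rho$, $\eta=\mu_f/(16v_L^2+2\mu_fv_L)$ and $S=\lceil4/(\eta\mu_f)\rceil$ satisfies (6) and has $hS\mu_f\le10$.*

*Proof.* Given in Appendix A.3.

If $S=O(v_f/\mu_f)$, the first factor in (8) is $A+O(h)$. This recovers Theorem 4 of [4], where $A$ and $h$ are treated as constants. The explicit choice above makes that factor at most $A+10c/v_f$ for every condition number.

## 5 Worst-Case Performance Analysis

The two examples below justify our corrections to the printed statement. The proofs of Theorems 1 and 2 do not depend on them.

**The factor $N$ is necessary.** Take $p=K=1$, $l_{im}(x)=x^2/2$, $g=0$, $\tau_i=1/N$, and zero initial points. Fix $\sigma>0$ and parameters satisfying (6). By (5), the last noise draw of provider $i$ enters $x_i^1$ only through the independent summand $-h\theta/S$. Hence

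$$\mathrm{Err}\ge\frac12\sum_{i=1}^N\mathbb E(x_i^1)^2\ge\frac{Nh^2\sigma^2}{2S^2}.$$

This tends to infinity with $N$, whereas the printed bound stays bounded.

**The cross term is necessary, and its coefficient is optimal.** We smooth the two-line example of Bauschke et al. [1, Sect. 5]. Take $N=1$, $p=2$, $\rho=\tau_1=1$, $\sigma=0$ and $K\ge3$. Let $U_1,U_2$ be lines through the origin at angle $\pi/K$, with orthogonal projections $\Pi_1,\Pi_2$. For $t>0$ and all $m$, put

$$l_{1m}(x)=\frac{\|x\|^2}{2t}+\frac t2\operatorname{dist}(x,U_1)^2,\qquad g(z)=\frac t2\operatorname{dist}(z,U_2)^2.$$

Start from $x^0=z^0=x^*=0$ and a unit vector $\lambda^0\perp U_2$. The printed bound asserts $K\cdot\mathrm{Err}\le1$, while (7) asserts $K\cdot\mathrm{Err}\le2$. Since $P\ge0=P(u^*)$, summing the multiplier updates gives $K\cdot\mathrm{Err}\ge\|\lambda^K-\lambda^0\|$.

Choose $\mu_L$ and $\eta$ as in Theorem 2, so that (6) holds for all large $S$. Each round is a linear map of $(x^k,z^k,\lambda^k)$. Its inner loop is gradient descent with $\eta<1/v_L$ on a strongly convex quadratic, so $x^{k+1}$ tends to the exact minimizer as $S\to\infty$. Letting $S\to\infty$ and then $t\to\infty$, the round converges to

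$$x^{k+1}=\Pi_1(z^k-\lambda^k),\quad z^{k+1}=\Pi_2(\lambda^k+x^{k+1}),\quad\lambda^{k+1}=(I-\Pi_2)(\lambda^k+x^{k+1}).$$

In this limit, $y^k=z^k+\lambda^k$ satisfies $\lambda^k=(I-\Pi_2)y^k$ and

$$y^{k+1}=\tfrac12\big(I+(2\Pi_1-I)(2\Pi_2-I)\big)y^k.$$

The product of the two reflections is a rotation by $2\pi/K$. The displayed map is therefore $\cos(\pi/K)$ times a rotation by $\pi/K$, and $\lambda^K=-\cos^K(\pi/K)\lambda^0$. Thus

$$K\cdot\mathrm{Err}\ge1+\cos^K(\pi/K)-o(1).$$

This exceeds $1$ for suitable finite $t$ and $S$, and by continuity the violation persists for small $\sigma>0$. Finally, $\cos^K(\pi/K)\to1$ as $K\to\infty$, so no smaller coefficient of the cross term is valid for all $K$.

## 6 Conclusions

The convergence of PS-ADMM rests on two facts. Its extrapolated iterate is a gradient step, and its server merely splits $\lambda_i^k+\rho x_i^{k+1}$ into $\lambda_i^{k+1}+\rho z^{k+1}$. Using these facts directly proves the convergence theorem, in its necessarily corrected form, and the utility bound under the original parameter conditions.

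## A Appendix

The algorithm commutes with a common translation of the primal variables, and it is unaffected by adding constants to the losses and to $g$. We may therefore assume

$$x^*=0,\qquad f_i(0)=g(0)=0.$$

For fixed sample indices, every iterate is a Lipschitz function of the Gaussian draws. Hence all iterates have finite second moments.

Put $a=\rho+\mu_f/2\le v_L$ and $\kappa=1-ah$. Because $\mu_L\le\mu_f+\rho$, the first condition in (6) gives $8\eta v_L^2\le\mu_f(1-2\eta v_L)$. Together with the second condition divided by $2\eta S$, this reads

$$hv_L^2\le\frac{\mu_f}4,\qquad\frac\kappa{2\eta S}+hv_L^2\le\frac{\mu_f}4. \tag{9}$$

In particular, $h\ge2\eta$, $hv_L\le\frac14$ and $0\le\kappa\le1$.

### A.1 Basic Lemma

**Lemma 1.** *Let $\Phi_i^k(w)=f_i(w)+\langle\lambda_i^k+\rho(w-z^k),w\rangle+\frac{\mu_f}4\|w\|^2$. Under (6),*

$$\mathbb E\Big[\Phi_i^k(x_i^{k+1})-\frac{\mu_f}4\|x_i^k\|^2\Big]\le\frac h2\,p\sigma^2.$$

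*Proof.* Write $\Phi=\Phi_i^k$, $w=w^s$ and $d=d^s$. Let $\mathbb E_s$ denote expectation conditional on everything before inner step $s$. The mean of $d$ is

$$\bar d=\nabla f_i(w)+\lambda_i^k+\rho(w-z^k).$$

The random part of $d$ is the sum of $\theta$ and the independent vector $\nabla l_{im}(w)-\nabla l_{im}(w^0)$, whose norm is at most $v_L\|w-w^0\|$. Therefore

$$\mathbb E_s\|d\|^2\le\|\bar d\|^2+2v_L^2\big(\|w\|^2+\|w^0\|^2\big)+p\sigma^2. \tag{10}$$

The function $\Phi$ is convex, and its gradient is Lipschitz with constant $v_f+\rho+a\le2v_L$. Differentiating $\Phi$ and applying (3) to $f_i$ give, respectively,

$$\nabla\Phi(w)=\bar d+aw,\qquad\Phi(w)\le\langle\bar d,w\rangle-\frac{\mu_f}4\|w\|^2.$$

Apply the descent inequality (2) to $\Phi$ along the step (5), and use $hv_L\le\frac14$:

$$\begin{aligned}
\mathbb E_s\Phi(\hat w^{s+1})&\le\Phi(w)-h\langle\bar d+aw,\bar d\rangle+v_Lh^2\,\mathbb E_s\|d\|^2\\
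&\le\kappa\langle\bar d,w\rangle-\frac{\mu_f}4\|w\|^2-h\|\bar d\|^2+\frac h4\,\mathbb E_s\|d\|^2.
\end{aligned}\tag{11}$$

Expanding $\|w^{s+1}\|^2=\|w-\eta d\|^2$ shows that

$$\langle\bar d,w\rangle=\frac{\|w\|^2-\mathbb E_s\|w^{s+1}\|^2}{2\eta}+\frac\eta2\,\mathbb E_s\|d\|^2.$$

Substitute this in (11). The total coefficient of $\mathbb E_s\|d\|^2$ is $\kappa\eta/2+h/4\le h/2$. Inserting (10) then produces the terms $\frac h2\|\bar d\|^2$ and $hv_L^2\|w\|^2$. Since $hv_L^2\le\mu_f/4$, the two negative terms of (11) absorb them, leaving

$$\mathbb E_s\Phi(\hat w^{s+1})\le\frac\kappa{2\eta}\big(\|w^s\|^2-\mathbb E_s\|w^{s+1}\|^2\big)+hv_L^2\|w^0\|^2+\frac h2p\sigma^2.$$

Take expectations and average over $s=0,\dots,S-1$. Since $\Phi$ is convex, $\kappa\ge0$ and $w^0=x_i^k$,

$$\mathbb E\,\Phi(x_i^{k+1})\le\Big(\frac\kappa{2\eta S}+hv_L^2\Big)\mathbb E\|x_i^k\|^2+\frac h2p\sigma^2.$$

By (9), the factor in parentheses is at most $\mu_f/4$. ∎

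### A.2 Proof of Theorem 1

Define the potential

$$V_i^k=\frac{\mu_f}4\|x_i^k\|^2+\frac\rho2\|z^k\|^2+\frac1{2\rho}\|\lambda_i^k\|^2,$$

and let $R_i^k=\Phi_i^k(x_i^{k+1})-\frac{\mu_f}4\|x_i^k\|^2$ be the quantity in Lemma 1.

With $x=x_i^{k+1}$, the multiplier update says that $\lambda_i^{k+1}+\rho z^{k+1}=\lambda_i^k+\rho x$. Take squared norms, divide by $2\rho$, and add $\frac\rho2\|x-z^k\|^2\ge0$ to the right side:

$$\frac{\|\lambda_i^{k+1}\|^2}{2\rho}+\frac\rho2\|z^{k+1}\|^2+\langle\lambda_i^{k+1},z^{k+1}\rangle\le\frac{\|\lambda_i^k\|^2}{2\rho}+\frac\rho2\|z^k\|^2+\langle\lambda_i^k+\rho(x-z^k),x\rangle.$$

Adding $f_i(x)+\frac{\mu_f}4\|x\|^2$ to both sides gives

$$f_i(x_i^{k+1})+\langle\lambda_i^{k+1},z^{k+1}\rangle\le V_i^k-V_i^{k+1}+R_i^k. \tag{12}$$

The optimality condition of the server is $\sum_i\lambda_i^{k+1}\in\partial g(z^{k+1})$. Since $g(0)=0$, it implies $g(z^{k+1})\le\sum_i\langle\lambda_i^{k+1},z^{k+1}\rangle$. Summing (12) over $i$ and $k$ and using the convexity of $P$, we obtain

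$$K\,P(\hat u)\le\sum_i(V_i^0-V_i^K)+\sum_{i,k}R_i^k. \tag{13}$$

The final potential pays for the constraint violation. Indeed, the multiplier updates sum to $\rho K(\hat x_i-\hat z)=\lambda_i^K-\lambda_i^0$, so

$$K\tau_i\|\hat x_i-\hat z\|\le\frac{\tau_i\|\lambda_i^K\|+\tau_i\|\lambda_i^0\|}\rho\le V_i^K+\frac{\tau_i^2+2\tau_i\|\lambda_i^0\|}{2\rho}. \tag{14}$$

Adding (14) for all $i$ to (13) yields, on every run of the algorithm,

$$K\Big(P(\hat u)+\sum_i\tau_i\|\hat x_i-\hat z\|\Big)\le NA+\sum_{i,k}R_i^k.$$

By Lemma 1, each of the $NK$ terms $R_i^k$ has expectation at most $hp\sigma^2/2$. Taking expectations and dividing by $K$ proves (7). ∎

### A.3 Proof of Theorem 2

By (4), $p\sigma^2=cKS\mu_f/(v_fK_0^2)$. For $K_0\le K\le2K_0$, Theorem 1 gives

$$\mathrm{Err}\le\frac{NA}K+\frac{Nc\,hS\mu_f}{v_f}\cdot\frac K{2K_0^2}\le\Big(A+\frac{c\,hS\mu_f}{v_f}\Big)\frac N{K_0},$$

which is (8).

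The stated $\mu_L$ and $\eta$ satisfy the first condition in (6), and they give $hv_L^2=\mu_f/8$. Every $S\ge4/(\eta\mu_f)$ has $\kappa/(2\eta S)\le\mu_f/8$. Hence the second inequality in (9) holds, and it is equivalent to the second condition in (6). Finally, for $S=\lceil4/(\eta\mu_f)\rceil$,

$$hS\mu_f\le\frac{4h}\eta+h\mu_f=8+\frac{\mu_f}{v_L}+\frac{\mu_f^2}{8v_L^2}\le10.\qquad∎$$
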